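# Estimation of qubit mixed states with singular priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a qubit mixed state is drawn from a smooth prior and estimated from $N$ copies, the optimal mean fidelity $F$ satisfies $4N(1-F)\to2$ on the equatorial plane and $4N(1-F)\to3+2\langle r\rangle$ in the whole Bloch ball, where $r$ is the purity. We study how far these coefficients can be lowered by a possibly singular prior of dimension $D$. Our bounds concern the average $\kappa$ of $4N(1-F)$ over $\ln N$ and, except for the last one, priors supported away from the centre and the surface of the ball. The planar value holds if and only if $D=2$, and the other one if and only if $D=3$. In general $\kappa\ge D\langle r/\operatorname{artanh}r\rangle$, and the factor $r/\operatorname{artanh}r$ is the best possible at every purity. Separable measurements obey $\kappa\ge D$, so collective ones can gain an arbitrarily large factor even for a single phase. Priors of dimension two satisfy $\kappa\ge2-\langle r^4\rangle/9$, and we construct one with $\kappa<2$. With no restriction on the support, the infimum of $\kappa$ is $(2+o(1))D/\ln(1/D)$ as $D\to0$.

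## I. Introduction

The accuracy with which a qubit state can be estimated depends on the number $N$ of copies and on what is known beforehand. Bagan, Ballester, Gill, Monras and Muñoz-Tapia [1] quantified this in two situations. In the 3D case the state can be anywhere in the Bloch ball, and in the 2D case it lies on the equatorial plane. For isotropic prior densities they found the optimal mean fidelities

$$
F^{\rm 3D}=1-\frac{3+2\langle r\rangle}{4N}+o(1/N),\qquad F^{\rm 2D}=1-\frac{2}{4N}+o(1/N), \tag{1.1}
$$

where $\langle r\rangle$ is the mean length of the Bloch vector. In units of $1/4N$, each parameter costs one, as the quantum Cramér–Rao bound requires. In 3D there is a further cost $2r$, because the two angles cannot be measured together. The authors of [1] saw in these results evidence that the prior matters little for large $N$.

For smooth priors this picture is now well established. The averaged Holevo bound is a rigorous asymptotic bound [2], it can be attained [3–5], and under regularity conditions it can be beaten only on sets of zero volume [6]. These results do not say what happens when the prior is concentrated on such a set, unless the set is itself a smooth model. There are Bayesian bounds that hold for any prior [7–10], but they involve the averaged state of all the copies. To our knowledge, their large-$N$ behaviour has not been determined for fractal priors.

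The classical question was answered by Wu and Verdú [11], using the relation between mutual information and mean square error [12]. On average over the logarithm of the signal-to-noise ratio, a prior of dimension $D$ costs exactly $D$ units, whether or not $D$ is an integer. One might therefore expect a qubit prior of dimension $D$ to cost at least $D$. We will see that this is false, and we will bound the possible improvement.

Let $\kappa$ be the logarithmic average of $4N(1-F)$, and put

$$
g(r)=\frac{r}{\operatorname{artanh}r}. \tag{1.2}
$$

For priors of dimension $D$ supported away from $r=0$ and $r=1$ we prove the following.

1. The value $\kappa=3+2\langle r\rangle$ holds exactly when $D=3$. On the equatorial plane, $\kappa=2$ holds exactly when $D=2$. No density and no symmetry are needed.
2. One always has $\kappa\ge D\langle g(r)\rangle$. Cantor measures of small dimension on a circle of radius $r$ show that the factor $g(r)$ cannot be increased.
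3. Separable measurements always have $\kappa\ge D$. Hence collective measurements can gain an unbounded factor in a one-parameter problem, where for smooth priors they gain nothing at leading order [13].
4. If $D=2$, then $\kappa\ge2-\langle r^4\rangle/9$, and there are priors with $D=2$ and $\kappa<2$. Thus the 2D coefficient in (1.1) can be improved without lowering the dimension, but never by more than one part in eighteen.

We also show that, if all purities are allowed, the least cost of a small dimension $D$ is asymptotically $2D/\ln(1/D)$.

The number $g(r)$ is the ratio of the usual quantum Fisher information to the Kubo–Mori one for a rotation. The closest quantum antecedent of items 2 and 3 is the work of Hayashi [14] on large deviations. He showed that the Kubo–Mori information bounds the error exponent of consistent estimators, that collective measurements reach it at a single prescribed point, and that adaptive single-copy ones do not. Here it governs the mean fidelity itself, on sets of positive dimension.

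Section II fixes the notation and recalls the Gaussian approximation of the problem. Our main tool, an inequality between the Bayes risk and the growth of the Holevo information, is derived in Sec. III. We deduce the bounds on the fidelity in Sec. IV and construct the examples in Sec. V. Section VI contains our conclusions, and the technical steps are proved in the appendices.

## II. Preliminaries

We write $\rho(\vec r)=(\mathbb 1+\vec r\cdot\vec\sigma)/2$ and call $r=|\vec r|$ the purity. The fidelity of a guess $\vec R$ is

$$
f(\vec r,\vec R)=\tfrac12\Big(1+\vec r\cdot\vec R+\sqrt{1-r^2}\sqrt{1-R^2}\Big), \tag{2.1}
$$

so that $4(1-f)\ge|\vec r-\vec R|^2$. A prior is any Borel probability measure $\mu$ on the closed ball, and $\langle\cdot\rangle$ is the average over $\mu$. A *shell* is a set $r_1\le r\le r_2$ with $0<r_1\le r_2<1$.

Let $F_N$ be the mean fidelity, maximized over all measurements on $\rho^{\otimes N}$ and all guesses. We define $\kappa_N=4N(1-F_N)$ and

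$$
\underline\kappa=\liminf_{N\to\infty}\frac1{\ln N}\sum_{n\le N}\frac{\kappa_n}{n},\qquad
\overline\kappa=\limsup_{N\to\infty}\frac1{\ln N}\sum_{n\le N}\frac{\kappa_n}{n}. \tag{2.2}
$$

The average is natural because, for Cantor priors, the rescaled risk oscillates even classically [11]. Note that $\underline\kappa\le\overline\kappa\le\limsup\kappa_N$. Our lower bounds will be on the first of these numbers, and our examples will bound the last.

The local dimension of $\mu$ is

$$
D(\vec r)=\liminf_{s\to0}\frac{\ln\mu\{\vec r\,':|\vec r\,'-\vec r|\le s\}}{\ln s}. \tag{2.3}
$$

We say that $\mu$ *has dimension* $D$ if the limit exists and equals $D$ almost everywhere. This property is preserved by bi-Lipschitz maps, and it can be checked with dyadic cubes in place of balls.

Let $H_l$ be the entropy of the partition into dyadic cubes of side $2^{-l}$. If $D(\vec r)\ge D$ almost everywhere, Fatou's lemma gives

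$$
\liminf_{l\to\infty}\frac{H_l}{l\ln2}\ge D. \tag{2.4}
$$

If $\mu$ has dimension $D$, the ratio converges to $D$ [15]. Moreover, any estimate with mean square error $O(4^{-l})$ has mutual information with $\vec r$ at least

$$
H_l-O(1). \tag{2.5}
$$

Indeed, the offset between the true cube and the estimated one is an integer vector with bounded second moment, and hence with bounded entropy.

We next recall the Gaussian approximation. Choose a base point $r\vec e_3$ with $0<r<1$ and a right-handed orthonormal frame $\vec e_1,\vec e_2,\vec e_3$. Let $\Psi(v)$ be the vector of length $r+\sqrt{1-r^2}\,v_3$ whose direction is obtained by turning $\vec e_3$ towards $v_1\vec e_1+v_2\vec e_2$ through the angle $(v_1^2+v_2^2)^{1/2}/r$. In this chart

$$
4\big[1-f(\Psi(v),\Psi(v'))\big]=|v-v'|^2\,\big[1+O(|v|+|v'|)\big]. \tag{2.6}
$$

For 2D states we take $\vec e_2$ normal to the equatorial plane, which is then given by $v_2=0$.

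The Gaussian model has a parameter $u\in\mathbb R^3$. It consists of a classical normal variable $x$, with mean $u_3$ and variance one, and an oscillator with $[Q,P]=2ir$. The oscillator is in a thermal state with Boltzmann ratio $q=(1-r)/(1+r)$, displaced so that $Q,P$ have means $u_1,u_2$. Both quadratures have variance one. We denote the joint state by $\sigma_u$.

We use Theorem 3.1 of Guţă, Janssens and Kahn [4]. After a linear change of parameters, it provides channels $\mathcal T_N,\mathcal S_N$, depending on the base point but not on $u$, such that

$$
\big\|\mathcal T_N(\rho_u^N)-\sigma_u\big\|_1\to0,\qquad\big\|\mathcal S_N(\sigma_u)-\rho^N_u\big\|_1\to0, \tag{2.7}
$$

where $\rho^N_u=\rho(\Psi(u/\sqrt N))^{\otimes N}$. The convergence is uniform for bounded $u$ and for base points in a shell.

For a prior $\pi$ on $u$ with bounded support, let $G_r(\pi)$ be the infimum of the risk $\mathbb E|\hat u-u|^2$ over all schemes. Guesses can be restricted to a ball containing the support. Let $\pi_t$ be the law of $\sqrt t\,u$, and let $\chi(t)$ be the Holevo information of the states $\sigma_u$ under $\pi_t$.

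Two standard operations will be useful. Heterodyne detection gives $(u_1,u_2)$ with independent normal errors of variance $1+r$, so that $G_r\le3+2r$. Mixing with a copy of $\sigma_0$, by a beam splitter and its classical analogue, splits $\sigma_u$ into $\sigma_{\sqrt\gamma u}\otimes\sigma_{\sqrt{1-\gamma}\,u}$.

Finally, suppose that $u$ is observed in standard normal noise. Let $G^{\rm cl}(\pi_t)$ be the Bayes risk and $I(t)$ the mutual information. The identity of Guo, Shamai and Verdú [12] is

$$
G^{\rm cl}(\pi_t)=2t\,I'(t). \tag{2.8}
$$

## III. Gaussian model. Risk and Holevo information

In this section we obtain a quantum substitute for (2.8). The idea is to express the growth of $\chi$ and a lower bound on the risk as integrals over one and the same measure.

### A. 3D states

Let $A=Q+iP$ and $\zeta=u_1+iu_2$, so that $[A,A^\dagger]=4r$. We regard $\sigma_u$ as an operator-valued function of $x$ and write $\operatorname{Tr}=\int dx\operatorname{tr}$. Define

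$$
\bar\sigma=\int\pi(du)\,\sigma_u,\qquad B=\int\pi(du)\,\zeta\,\sigma_u .
$$

A displaced thermal state obeys $(A-\zeta)\sigma_u=q\,\sigma_u(A-\zeta)$. Averaging this relation gives

$$
2rB=(1+r)A\bar\sigma-(1-r)\bar\sigma A. \tag{3.1}
$$

Thus $B$ depends on the prior only through $\bar\sigma$.

For each $x$ we work in an eigenbasis of $\bar\sigma(x)$, whose eigenvalues $\lambda_i$ are positive. Put

$$
y_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j},\qquad m_{ij}=\frac{\lambda_i+\lambda_j}{2r^2}\,|A_{ij}|^2 .
$$

Then (3.1) reads

$$
B_{ij}=\frac{\lambda_i+\lambda_j}{2r}\,(r-y_{ij})\,A_{ij}. \tag{3.2}
$$

Let $m$ be the finite positive measure on $(-1,1)$ obtained by placing the mass $m_{ij}$ at $y_{ij}$, summing over $i,j$ and integrating over $x$. The identities $\operatorname{Tr}\bar\sigma[A,A^\dagger]=4r$ and $\mathbb E|\zeta|^2=\operatorname{Tr}BA^\dagger$ become

$$
\int ry\,dm=2,\qquad\mathbb E|\zeta|^2=\int r(r-y)\,dm. \tag{3.3}
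$$

Consider any scheme with bounded guesses. Split its risk into $R_{12}=\mathbb E|\hat\zeta-\zeta|^2$ and $R_3=\mathbb E(\hat u_3-u_3)^2$. In App. A we show that the upper right derivative of $\chi$ at $t=1$ satisfies

$$
2\chi'_+(1)\le\delta+\min(1,R_3),\qquad\delta=\int(r-y)\operatorname{artanh}y\;dm. \tag{3.4}
$$

This is an entropy-production formula of the de Bruijn type [16].

To bound $R_{12}$ we use the interpolation between the bounds of Personick [7] and Holevo [8] due to Zhang and Suzuki [9]. We derive it in the form we need. Let $Z$ and $Z_2$ be the integrals of $\hat\zeta$ and $|\hat\zeta|^2$ against the POVM, which may depend on $x$. Both $Z_2\ge ZZ^\dagger$ and $Z_2\ge Z^\dagger Z$ hold. Combining them with weights $(1\pm\beta)/2$, where $|\beta|<1$, we get

$$
R_{12}\ge\mathbb E|\zeta|^2+\int dx\sum_{ij}\Big[\frac{\lambda_i+\lambda_j}2(1+\beta y_{ij})|Z_{ij}|^2-2\operatorname{Re}B_{ij}\overline{Z_{ij}}\Big].
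$$

Minimizing over each $Z_{ij}$ turns the last term into $-\int(r-y)^2(1+\beta y)^{-1}dm$. With (3.3) and $b=1+\beta r$, this gives

$$
R_{12}\ge b\int\frac{y(r-y)}{1+\beta y}\,dm=2b-b^2\int\frac{y^2}{1+\beta y}\,dm. \tag{3.5}
$$

It remains to compare the integrands of (3.4) and (3.5). There are two useful choices of $\beta$.

The first is negative. The function $g(y)=\int_0^1(1+y)^s(1-y)^{1-s}ds$ is concave, with $g(0)=1$ and $g(\pm1)=0$. Choose $\beta\in(-1,0)$ so that $1+\beta y$ is its chord through $y=0$ and $y=r$. Then $b=g(r)$, and $g(y)-1-\beta y$ has the sign of $y(r-y)$. Hence

$$
\frac{y(r-y)}{1+\beta y}\ge\frac{y(r-y)}{g(y)}=(r-y)\operatorname{artanh}y
$$

for all $y$, and therefore

$$
R_{12}\ge g(r)\,\delta. \tag{3.6}
$$

The second choice is $r/3\le\beta<1$. In App. B we prove that

$$
ry+(y-r)\operatorname{artanh}y\ \ge\ \frac{y^2}{1+ry/3}\ \ge\ \frac{1-\beta}{1-r/3}\,\frac{y^2}{1+\beta y}. \tag{3.7}
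$$

The integral of the left-hand side is $2-\delta$. Thus (3.5) yields

$$
R_{12}\ge2b-K_\beta(2-\delta),\qquad K_\beta=(1+\beta r)^2\,\frac{1-r/3}{1-\beta}\ge1. \tag{3.8}
$$

### B. 2D states

If $u_2=0$ under $\pi$, then $B$ is Hermitian. By (3.2), for each pair with $y=y_{ij}>0$ we can write $m_{ij}=\tau(r+y)^2$ and $m_{ji}=\tau(r-y)^2$ with $\tau\ge0$. The first identity in (3.3) says that the weights $2r^2y^2\tau$ form a probability measure $\nu$ on $(0,1)$. Equation (3.5) with $\beta=0$ and the definition of $\delta$ become

$$
R_{12}\ge\int\Big(1-\frac{y^2}{r^2}\Big)d\nu,\qquad\delta=\int\Big(1-\frac{y^2}{r^2}\Big)\frac{\operatorname{artanh}y}{y}\,d\nu .
$$

In the last integrand the coefficient of $y^{2k}$, $k\ge1$, is $(2k+1)^{-1}-r^{-2}(2k-1)^{-1}<0$. That integrand is therefore at most $1-(1-r^2/3)\,y^2/r^2$, and

$$
R_{12}\ge1-\frac3{3-r^2}\,(1-\delta). \tag{3.9}
$$

We can now collect the two cases. Define three affine functions of $D$:

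$$
\begin{aligned}
\Phi_{\rm KM}(D)&=g(r)\,D,\\
\Phi_{\beta}(D)&=3+2\beta r-K_\beta\,(3-D),\qquad r/3\le\beta<1,\\
\Phi_{\rm 2D}(D)&=2-\frac3{3-r^2}\,(2-D).
\end{aligned} \tag{3.10}
$$

For every $K>0$ we have $R_3\ge K\min(1,R_3)-\max(K-1,0)$. Adding this to (3.6), (3.8) or (3.9), with the corresponding slope $K$, and using (3.4), we find $G_r(\pi)\ge\Phi(2\chi'_+(1))$. By rescaling, $G_r(\pi_t)\ge\Phi(2t\chi'_+(t))$ for every $t$. This inequality can be integrated (App. A), with the following result.

*Let $0<r<1$ and let $\pi$ have bounded support. Let $\Phi(D)=KD-c$ be one of the functions (3.10), the last being allowed only if $u_2=0$ under $\pi$. Then, for all $t\ge1$,*

$$
\int_1^tG_r(\pi_s)\,\frac{ds}s\ \ge\ 2K\,[\chi(t)-\chi(1)]-c\ln t. \tag{3.11}
$$

## IV. Asymptotics: bounds on the fidelity

### A. Collective measurements

To return to qubits, we reveal to the observer a small dyadic cube containing the state. We then apply (3.11) inside that cube, over a long range of $N$. The increments of $\chi$ are bounded below by those of $H_l$, up to a constant, and the latter telescope. Appendix C gives the details and proves our main bound.

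*Let $\mu$ give zero probability to $r=0$ and to $r=1$. Then*

$$
\underline\kappa\ \ge\ \big\langle\Phi\big(D(\vec r)\big)\big\rangle \tag{4.1}
$$

*for $\Phi=\Phi_{\rm KM}$, and for $\Phi=\Phi_\beta$ with any continuous $\beta(r)\in[r/3,1)$. If $\mu$ is carried by the equatorial plane, the same holds for $\Phi=\Phi_{\rm 2D}$.*

In particular, if such a prior has dimension $D$, then

$$
\underline\kappa\ge D\,\langle g(r)\rangle. \tag{4.2}
$$

The choice $\beta=r/3$ gives $K_\beta=b^2$ with $b=1+r^2/3$. Hence

$$
\underline\kappa\ge2-\frac{\langle r^4\rangle}9\qquad\text{if }D=2. \tag{4.3}
$$

For the same choice, $\Phi_\beta(D)-D=(b-1)[2-(b+1)(3-D)]$. Since $b\le4/3$, the Cramér–Rao count $\underline\kappa\ge D$ is valid whenever $D\ge15/7$.

In the other direction, heterodyne or homodyne detection combined with (2.8) gives the following bounds (App. D). *If $\mu$ is supported in a shell and has dimension $D$, then*

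$$
\overline\kappa\le D+\langle r\rangle\min(D,2),\qquad\text{and}\qquad\overline\kappa\le D\ \text{ if $\mu$ is equatorial.} \tag{4.4}
$$

For $D=3$ we can take $\beta$ constant in (4.1) and let $\beta\to1$. For equatorial priors with $D=2$ we use $\Phi_{\rm 2D}$. In both cases the lower bound meets (4.4), while for smaller $D$ the upper bound is strictly smaller. This determines the range of validity of the coefficients in (1.1).

*Let $\mu$ be supported in a shell and have dimension $D$. Then $\underline\kappa=\overline\kappa=3+2\langle r\rangle$ if and only if $D=3$. If $\mu$ is equatorial, then $\underline\kappa=\overline\kappa=2$ if and only if $D=2$.*

### B. Separable measurements

A measurement is separable if its effects are sums of tensor products of positive single-copy operators. This class includes all adaptive single-copy schemes. In App. E we show that, locally and asymptotically, such a measurement is no more informative than an observation of $u$ in standard normal noise. The classical identity (2.8) then takes the place of (3.11).

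*If $\mu$ gives zero probability to $r=0$ and $r=1$, the optimum over separable measurements satisfies*

$$
\underline\kappa^{\rm sep}\ge\langle D(\vec r)\rangle. \tag{4.5}
$$

### C. Arbitrary purity

The bound (4.2) degenerates as $r\to1$. We now give one that holds for any prior of dimension $D$ on the closed ball.

Let $\chi_N$ be the Holevo information of $N$ copies. The increment $\chi_{N+M}-\chi_N$ is the entropy of the last $M$ copies conditioned on the first $N$, minus $\langle S(\rho^{\otimes M})\rangle$. Measuring the first $N$ copies cannot decrease this conditional entropy. The increment is thus at most the mean Holevo information of $M$ copies under the posterior of the optimal $N$-copy scheme.

Given the outcome, fix a two-qubit purification of the guess. By Uhlmann's theorem [17], each $\rho$ has a purification whose squared overlap with it is $f$. Passing to these purifications cannot decrease the Holevo information. Their $M$-th tensor powers are states of $M$ bosons in four modes, and on average $M(1-f)$ bosons occupy the three modes orthogonal to the guess.

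A mode with mean occupation $n$ has entropy at most $\mathsf h(n)=(1+n)\ln(1+n)-n\ln n$. Since $\mathsf h$ is concave,

$$
\chi_{N+M}-\chi_N\le3\,\mathsf h\big(M(1-F_N)/3\big). \tag{4.6}
$$

Take $N_i=\lceil e^{\ell i}\rceil$ and $M_i=N_{i+1}-N_i$, with $\ell>0$. Because $F_N$ is nondecreasing,

$$
M_i(1-F_{N_i})\le\big(e^\ell+o(1)\big)\sum_{N_{i-1}<n\le N_i}(1-F_n).
$$

Ordinary tomography, together with (2.4) and (2.5), gives $\chi_N\ge(D/2-o(1))\ln N$. Averaging (4.6) over $i$ and using concavity again, we obtain

$$
\frac{\ell D}2\le3\,\mathsf h\Big(\frac{\ell e^\ell\,\underline\kappa}{12}\Big)\qquad\text{for all }\ell>0. \tag{4.7}
$$

If $\underline\kappa\le cD/\ln(1/D)$, the right-hand side is at most $(1+o(1))\,\ell e^\ell cD/4$ as $D\to0$. For $c<2$ and small $\ell$ this is a contradiction. Therefore, *uniformly over all priors of dimension $D$ on the closed ball,*

$$
\underline\kappa\ge(2-o(1))\,\frac D{\ln(1/D)}\qquad(D\to0). \tag{4.8}
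$$

## V. Asymptotics: explicit priors

### A. A single rare digit

Our priors are built from independent digits, many of which are rarely nonzero. Fix a small $p$ and put $\Lambda=\ln(1/p)$. A digit that equals one with probability $p$ becomes detectable when the relative entropy between its two values reaches $\Lambda$. Classically this leads to the well-known risk $2p\Lambda$ of sparse estimation [18]. For a displacement of the oscillator the relative entropy is larger by the factor $1/g(r)$, so the digit can be detected sooner.

We call a coordinate of $u$ *sparse* if it has the form

$$
z+a\xi+w,\qquad p\Lambda<a\le\Lambda,\quad0\le w\le2pa. \tag{5.1}
$$

Here $a$ is known, $\xi\in\{0,1\}$ equals one with probability $p$, and $z$ belongs to a known finite set with gaps at least $a/p$.

The basic example is $\sqrt t\,X_p$ for large $t$, where $X_p=\sum_{k\ge1}\xi_kp^k$ and the $\xi_k$ are independent copies of $\xi$. By the law of large numbers, this Cantor measure has dimension

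$$
D_p=\frac{-p\ln p-(1-p)\ln(1-p)}{\Lambda}=p\,(1+o(1)).
$$

Its amplitude $a$ is periodic in $\ln t$. The mean of a function $\psi(a)$ over a period is

$$
\bar\psi=\frac1\Lambda\int_{p\Lambda}^{\Lambda}\psi(a)\,\frac{da}a .
$$

We use two schemes, whose risks are estimated in App. F.

*Counting scheme.* Suppose that $u_1$ is sparse and that $u_2$ is within $p\Lambda$ of a known finite set with gaps at least $\Lambda$. Split off a small fraction of the oscillator, heterodyne it, and round the result to the two known sets. Displace the remainder so that the rounded point is at the origin, and count quanta. Guess $\xi=1$ if the count exceeds a threshold. For fixed $r$ this gives $R_{12}\le\psi_{\rm c}(a)$, with

$$
\bar\psi_{\rm c}\le\big(g(r)+o(1)\big)D_p\qquad(p\to0). \tag{5.2}
$$

If instead $r$ is chosen so that $q=p^2$, and the threshold is zero as in Kennedy's receiver [19], then

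$$
\bar\psi_{\rm c}\le(2+o(1))\,D_p/\Lambda. \tag{5.3}
$$

*Window scheme.* Suppose that $u_2$ is sparse and $u_1$ is arbitrary. First measure with Kraus operators $\varphi_\omega(P)$, where the $\varphi_\omega$ are real and $\sum_\omega\varphi_\omega^2=1$. Then measure $Q$. The windows $\varphi_\omega$ are continuous analogues of the amplitudes $u^{\chi j}_m$ that describe the 2D measurements of [1]. We take them to be constant where $P$ is likely to be found, so that $Q$ is hardly disturbed. This gives $R_{12}\le\psi_{\rm w}(a)$, with

$$
\bar\psi_{\rm w}\le1+(1+o(1))\,D_p. \tag{5.4}
$$

Hence, to first order in $D_p$, the incompatibility of $Q$ and $P$ costs nothing.

The following fact, proved in App. D, converts these estimates into statements about qubits that hold for all large $N$.

*Suppose that $\pi$ has bounded support and dimension $D$. Suppose also that $G_r(\pi_t)$ is bounded, for large $t$, by a periodic Riemann-integrable function of $\ln t$ with mean $\bar\psi$. Then for every $\eta>0$, every neighbourhood of a state of purity $r$ supports a prior of dimension $D$ with*

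$$
\limsup_{N\to\infty}\kappa_N\le\bar\psi+\eta. \tag{5.5}
$$

*If $\pi$ is carried by the first axis, this prior can be placed on the equatorial circle of radius $r$.*

### B. 2D states

Let $\pi$ be the law of $(X_p,0,0)$. From (5.2) and (5.5) we obtain our first example.

*For every $0<r<1$ and $\eta>0$, there is a prior of some dimension $D>0$ on the equatorial circle of radius $r$ such that*

$$
\limsup_{N\to\infty}4N(1-F_N)\le\big(g(r)+\eta\big)D. \tag{5.6}
$$

The factor $g(r)$ in (4.2) is therefore optimal. By (4.5), separable measurements cost at least $D$ for the same prior. They lose a factor of at least $1/(g(r)+\eta)$, which can be made arbitrarily large, although only a phase is unknown.

Since $D_p$ takes all sufficiently small positive values, (5.3) and (5.5) also match (4.8). *Taking the infimum over all priors of dimension $D$ on the closed ball,*

$$
\inf\underline\kappa=(2+o(1))\,\frac D{\ln(1/D)}\qquad(D\to0), \tag{5.7}
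$$

*and the same holds with $\limsup\kappa_N$ in place of $\underline\kappa$.*

### C. 3D states

We now construct a prior of dimension two that beats the 2D coefficient. By Sec. IV A it cannot lie in the equatorial plane. We alternate between two kinds of scales. In the first kind we give up some dimension and save more than it is worth. In the second we recover that dimension off the plane, at almost unit cost.

Fix $0<r<1$ and put $\eta_1=(1-g(r))/2$. Choose $p_1=2^{-n_1}$ so small that $\bar\psi_{\rm c}\le(1-\eta_1)D_1$, where $D_i=D_{p_i}<1$. Then put $\eta_2=\eta_1D_1/4$, and choose $p_2=2^{-n_2}$ so small that $\bar\psi_{\rm w}\le1+(1+\eta_2)D_2$.

Let $v_1,v_2\in[0,1]$ have independent binary digits, with the following pattern of period $L$:

- In the first $\theta L$ places, every $n_1$-th digit of $v_1$ equals one with probability $p_1$. All the other digits of $v_1$ and $v_2$ vanish.
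- In the remaining $(1-\theta)L$ places, the digits of $v_1$ are fair. Every $n_2$-th digit of $v_2$ equals one with probability $p_2$, and its other digits vanish.

Here $\theta$ is rational, and both block lengths are multiples of $n_1n_2$. By the law of large numbers, $(v_1,v_2)$ has dimension

$$
d=\theta D_1+(1-\theta)(1+D_2).
$$

Suppose that $\log_2\sqrt t$ lies in a block and is farther from its ends than a suitable constant, which does not depend on $L$. Then $\sqrt t\,(v_1,v_2)$ satisfies the assumptions of the counting scheme in a block of the first kind, and those of the window scheme in a block of the second kind. For the remaining $t$ we heterodyne, with $R_{12}\le4$. The resulting bound on $R_{12}$ is periodic in $\ln t$, with mean at most

$$
d-\theta\eta_1D_1+\eta_2D_2+O(1/L). \tag{5.8}
$$

At $\theta_0=D_2/(1+D_2-D_1)\ge D_2/2$ we have $d=1$, and the first three terms of (5.8) add up to at most $1-\eta_1D_1D_2/4$. Take $\theta$ slightly below $\theta_0$, and then take $L$ large. We then have $1<d<2$, while (5.8) is less than one.

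Finally, let $v_3$ be independent of $(v_1,v_2)$, with independent binary digits of entropy $(2-d)\ln2$ each. The guess $\hat u_3=x$ costs one. The total dimension is exactly two and the total mean risk is less than two. Applying (5.5), we obtain the second example.

*Every neighbourhood of a state with $0<r<1$ supports a prior of dimension exactly two for which*

$$
\limsup_{N\to\infty}N(1-F_N)<\tfrac12. \tag{5.9}
$$

## VI. Conclusions

We have studied how much prior knowledge of a given dimension can reduce the error of qubit estimation. For priors that have a dimension and are supported in a shell, and on average over $\ln N$, the coefficients of [1] hold precisely when the dimension is that of the ball or of the plane.

At lower dimensions the rule of one unit per parameter remains a lower bound for separable measurements, but it can fail for collective ones. The least cost per dimension at purity $r$ is $r/\operatorname{artanh}r$. If the purity is unrestricted, the least cost of a small dimension $D$ is asymptotically $2D/\ln(1/D)$.

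We have not determined the least cost at each intermediate dimension. For $D=2$ and priors supported in a shell, it lies in the interval $[17/9,2)$. The gain in our example is very small, and we have not tried to optimize it. For the same class of priors, the supremum of the dimensions at which the Cramér–Rao count can be beaten lies between $2$ and $15/7$.

## Appendix A: Growth of the Holevo information

We pass from $t=1$ to $t=1+h$ in two steps, first rescaling $\zeta$ and then $u_3$.

Let $L=-\ln\bar\sigma$ and $\Omega=1+x^2+A^\dagger A$. The eigenvalues $L_i=-\ln\lambda_i$ are positive. Operator concavity of the logarithm gives, as quadratic forms,

$$
0\le L\le-\int\pi(du)\ln\sigma_u\le C\,\Omega. \tag{A1}
$$

Consequently, $X\mapsto\operatorname{Tr}XL$ is bounded in the norm $\int dx\,\|\Omega^{1/2}X\Omega^{1/2}\|_1$. The Gaussian states $\sigma_u$ are continuously differentiable in this norm.

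Let $\bar\sigma_h$ be the averaged state after the first step. The entropy of $\sigma_u$ does not depend on $u$, and positivity of the relative entropy gives $S(\bar\sigma_h)\le\operatorname{Tr}\bar\sigma_hL$. The Holevo information thus increases by at most $h\operatorname{Tr}\dot{\bar\sigma}L+o(h)$. Differentiating the displacement, we find

$$
\dot{\bar\sigma}=\frac1{8r}\int\pi(du)\,[\zeta A^\dagger-\bar\zeta A,\sigma_u]=\frac1{8r}\big([A^\dagger,B]+\text{h.c.}\big).
$$

Since $\ln(\lambda_i/\lambda_j)=2\operatorname{artanh}y_{ij}$, Eq. (3.2) yields

$$
2\operatorname{Tr}\dot{\bar\sigma}L=\frac1{2r}\int dx\sum_{ij}\overline{A_{ij}}B_{ij}\ln\frac{\lambda_i}{\lambda_j}=\delta. \tag{A2}
$$

The rearrangement is legitimate because $\int dx\sum|A_{ij}|^2(\lambda_i+\lambda_j)(L_i+L_j)$ is finite. To see this, note that the terms $\lambda_jL_i$ and $\lambda_iL_j$ give $\operatorname{Tr}A\bar\sigma A^\dagger L$ and $\operatorname{Tr}A^\dagger\bar\sigma AL$, which are finite by (A1). The other terms are controlled by $\lambda_jL_j\le\lambda_jL_i+\lambda_i$ and the same inequality with $i,j$ exchanged.

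The second step is equivalent to supplying an extra observation $Y=\sqrt h\,u_3+W$, with $W$ standard normal. It increases the information by $I(u;Y)-I(\text{system};Y)$. By data processing, for any estimate $\hat u_3$ obtained from the system this is at most

$$
I(u;Y)-I(\hat u_3;Y)\le\tfrac12\ln\big[1+h\,\mathbb E(\hat u_3-u_3)^2\big].
$$

The last inequality is the Gaussian bound on the entropy of $Y-\sqrt h\,\hat u_3$. The given scheme has mean square error $R_3+o(1)$ after the first step, and the guess $x$ has mean square error one. This proves (3.4).

For the integration, note that $G_r(\pi_t)$ is continuous in $t$, because guesses are bounded and $\sigma_u$ is continuous in trace norm. Also, $\chi(t)$ is lower semicontinuous, being an average of relative entropies. The function

$$
2K\chi(t)-c\ln t-\int_1^tG_r(\pi_s)\,\frac{ds}s
$$

is thus lower semicontinuous, and its upper right derivative is nowhere positive. Such a function is nonincreasing, which is (3.11).

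## Appendix B: Proof of Eq. (3.7)

Write $\operatorname{artanh}y=y+y^3\Sigma$. The power series shows that $1/3\le\Sigma\le1/[3(1-y^2)]$. The first inequality in (3.7) amounts to

$$
(1+ry/3)\,[1+y(y-r)\Sigma]\ge1. \tag{B1}
$$

If $y(y-r)\ge0$, we replace $\Sigma$ by $1/3$. The left-hand side is then at least

$$
1-\frac{r^2y^2}9+\frac{y^2}3\Big(1+\frac{ry}3\Big)\ge1+\frac{y^2}9 .
$$

If $0<y<r$, then (B1) is equivalent to $(r-y)(1+ry/3)\Sigma\le r/3$. This follows from $r-y\le r(1-y)$, from $1+ry/3\le1+y$, and from the upper bound on $\Sigma$.

For the second inequality, observe that $(1+ry/3)/(1+\beta y)$ is nonincreasing in $y$ when $\beta\ge r/3$. It is therefore bounded by its value at $y=-1$.

## Appendix C: Lower bounds for qubits

The argument averages entropies over scales, in the manner of [20]. Assume first that $\mu$ is supported in a shell and that $D(\vec r)\ge D$ almost everywhere. Write $\Phi(D)=KD-c$. Let $K_-$ be the minimum of $K$ over the shell and $c_+$ the maximum of $c$.

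Fix an integer $k$. In each dyadic cube $\mathcal C$ of side $2^{-l}$ and positive probability, choose a base point in the support of $\mu$. Let $\pi^{\mathcal C}$ be the conditional law of $2^l\Psi^{-1}(\vec r)$. For large $l$, all these measures are supported in one fixed ball. If $N=4^lt$, the local parameter $u$ has law $\pi^{\mathcal C}_t$.

Let $1\le t\le4^k$. Revealing $\mathcal C$ can only help the observer. A guess farther than a large multiple of $2^{-l}$ from the base point is worse than the base point for every state in $\mathcal C$, so we may exclude such guesses. The loss $4N(1-f)$ is then bounded, and by (2.6) it equals $|\hat u-u|^2+o(1)$. Composing the scheme with $\mathcal S_N$ gives

$$
\kappa_N\ge\sum_{\mathcal C}\mu(\mathcal C)\,G_{r_{\mathcal C}}(\pi^{\mathcal C}_t)-o(1) \tag{C1}
$$

as $l\to\infty$, uniformly in $t$.

For each cube, $\chi(1)$ is at most the mean relative entropy of $\sigma_u$ with respect to $\sigma_0$. This equals $\frac12\mathbb E[|\zeta|^2/g(r)+u_3^2]=O(1)$. Heterodyne detection and (2.5) show that $\chi(4^k)$ is at least the conditional entropy of the subcubes of side $2^{-l-k}$, minus $O(1)$. Both constants are independent of $k$, $l$ and $\mathcal C$.

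The risks in (C1) are equicontinuous in $t$, so the sum over $N$ is a Riemann sum for (3.11). Hence

$$
\sum_{4^l\le N<4^{l+k}}\frac{\kappa_N}N\ge2K_-(H_{l+k}-H_l)-c_+k\ln4-O(1)-o(1). \tag{C2}
$$

We sum over the multiples $l$ of $k$ and use (2.4). This gives $\underline\kappa\ge K_-D-c_+-O(1/k)$, and we let $k\to\infty$.

For a general prior, restrict it to a shell. Divide the shell into finitely many Borel sets on which $r$ and $D(\vec r)$ are nearly constant. Conditioning on one of these sets does not lower the local dimension. Moreover, $1-F_N$ is at least the weighted sum of the conditional optima. Applying the preceding bound to each set, and using that the risk is nonnegative, we can refine the partition and then enlarge the shell to obtain $\underline\kappa\ge\langle\max\{0,\Phi(D(\vec r))\}\rangle$. This proves (4.1).

## Appendix D: Schemes for qubits

We use the usual two-step procedure [4,21]. Fix a shell and $0<\gamma<1$, and put $M=\lceil(1-\gamma)N\rceil$. We claim that there is $\varepsilon>0$ with the following property. If the base point lies in the shell, $\pi$ is supported in $|v|\le\varepsilon$, and $\mu$ is the image of $\pi$ under $\Psi$, then

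$$
(1-\gamma)\,\kappa_N\le G_r(\pi_M)+\gamma\qquad\text{for all large }N. \tag{D1}
$$

Tomography on $N-M$ copies gives an estimate $\tilde v$ with $|\tilde v|\le\varepsilon$. With $u=\sqrt M\,v$ and $\tilde u=\sqrt M\,\tilde v$, it satisfies $\mathbb E|\tilde u-u|^4\le C_\gamma$. Apply to the other copies the channel $\mathcal T_M$ based at $\Psi(\tilde v)$, with a frame within $O(\varepsilon)$ of the original one. Then displace the output by $\tilde u$.

The differential of the change of chart is $\mathbb 1+O(\varepsilon)$, and the two base purities differ by $O(\varepsilon)$. For any fixed $\varrho$, on the event $|u-\tilde u|\le\varrho$, the trace distance $\Delta$ between the output and $\sigma_u$ is therefore uniformly small when $\varepsilon$ is small and $N$ is large.

Now run a nearly optimal Gaussian scheme for $\pi_M$, and project its guess onto the ball of radius $\varrho$ about $\tilde u$. If $u$ is in this ball, the projection does not increase the error and bounds it by $2\varrho$. Otherwise the error is at most $2|u-\tilde u|$. The risk is thus at most

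$$
G_r(\pi_M)+4\varrho^2\Delta+4C_\gamma/\varrho^2+o(1).
$$

Choosing $\varrho$ large and then $\varepsilon$ small, and using (2.6) and $G_r\le5$, we get (D1).

### 1. Proof of Eq. (4.4)

Cover the support of $\mu$ by finitely many small disjoint cubes whose boundaries have zero probability. Let the tomographic estimate, moved to the nearest point of the support, select a cube. Then proceed as above with the conditional prior $\pi^{\mathcal C}$, written in the chart of that cube.

The probability of selecting a wrong cube tends to zero. The final guess stays within $O(\varrho/\sqrt N)$ of the preliminary one, so the rescaled loss has bounded second moment and wrong selections contribute $o(1)$. Thus, for large $N$,

$$
(1-\gamma)\kappa_N\le\sum_{\mathcal C}\mu(\mathcal C)\,G_{r_{\mathcal C}}(\pi^{\mathcal C}_M)+2\gamma .
$$

In each Gaussian problem we heterodyne, read $x$, and guess the posterior mean. Let $e_i(t)\le1$ be the mean square error of $u_i$ divided by its noise variance, and let $e=e_1+e_2+e_3$. The risk is

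$$
e+r(e_1+e_2)\le e+r\min(e,2).
$$

After rescaling the coordinates, (2.8) gives $e=2tI'(t)$. At $t=4^l$ we have $I(t)=H_l+O(1)$. One inequality is (2.5), and the other holds because the information within a single cube is bounded. Each $\pi^{\mathcal C}$ has dimension $D$, so the logarithmic mean of $e$ tends to $D$.

Since $e(t)/t$ is monotone, sums may be replaced by integrals. Jensen's inequality and $\gamma\to0$ then give the first bound in (4.4). For equatorial priors we measure $Q$ instead of heterodyning. The risk is then $e=e_1+e_3$, which gives the second bound.

### 2. Proof of Eq. (5.5)

Let $\psi(\ln t)$ be the periodic bound and $\Pi$ its period. Take $J$ copies of $\pi$, dilated by $e^{i\Pi/2J}$ for $i=1,\dots,J$, and translated along the first axis so that their supports are well separated. Let $\pi'$ be their equal mixture. It has the same dimension as $\pi$.

An arbitrarily small fixed fraction of the Gaussian system identifies the copy with an error probability exponentially small in $t$. A wrong identification costs only $O(t)$. Therefore

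$$
\limsup_{t\to\infty}G_r(\pi'_t)\le\sup_s\frac1J\sum_{i=1}^J\psi(s+i\Pi/J).
$$

These Riemann sums tend to $\bar\psi$, uniformly in $s$, as $J\to\infty$. Shrinking $\pi'$ does not change the left-hand side, so (D1) applies with $\gamma$ as small as we wish. This proves (5.5). For an equatorial base point, $\Psi$ maps the first axis into the equatorial circle of radius $r$.

## Appendix E: Separable measurements

It suffices to prove (C1) with $G^{\rm cl}$ in place of $G_r$. The rest of App. C then applies with $I$ in place of $\chi$, $K=1$ and $c=0$.

If this version of (C1) failed, there would be a sequence of base points in a shell, local priors $\pi^{(N)}$ and separable schemes whose risks stay below $G^{\rm cl}(\pi^{(N)})$ by a fixed amount. The priors and the guesses would all lie in a fixed ball.

We can discretize the guesses and refine each effect into multiples of product projectors $\bigotimes_i(\mathbb 1+\vec n_i\cdot\vec\sigma)/2$. At the base point, the score of a factor with unit vector $\vec n$ is

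$$
s=\frac{(n_1,\,n_2,\,\sqrt{1-r^2}\,n_3)}{1+rn_3},\qquad|s|^2=1-\frac{2r}{\sqrt{1-r^2}}\,s_3. \tag{E1}
$$

The second identity is the mechanism behind the Gill–Massar inequality [21].

Summing over the factors, put $S=N^{-1/2}\sum s$ and $V=N^{-1}\sum ss^\top$. The Braunstein–Caves inequality [22] gives $\mathbb E|S|^2\le3$ under the base state. By (E1), $\operatorname{tr}V\to1$ in probability. Taylor expansion of the likelihood ratio gives

$$
\ln\mathcal L_N(u)=u\cdot S-\tfrac12u^\top Vu+O\big((1+|S|)/\sqrt N\big),
$$

uniformly for bounded $u$. These ratios are uniformly integrable. Indeed, if $\rho$ is the shifted single-copy state and $\rho_0$ the base state, the Schwarz inequality gives $\mathbb E\mathcal L_N^2\le(\operatorname{tr}\rho\rho_0^{-1}\rho)^N=O(1)$.

Pass to a subsequence along which $\pi^{(N)}$ converges weakly to some $\pi$ and $(S,V,\hat u)$ converges in law. In the limit $0\le V\le\mathbb 1$, and $\mathcal L(u)=\exp(u\cdot S-u^\top Vu/2)$ has mean one for every $u$.

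Let $Y=S+W$, where $W$ is centred normal with covariance $\mathbb 1-V$ conditionally on $(S,V,\hat u)$. Then

$$
\mathbb E\big[e^{u\cdot Y-|u|^2/2}\,\big|\,S,V,\hat u\big]=\mathcal L(u).
$$

Taking expectations shows that $Y$ is standard normal. The limiting risk is

$$
\int\pi(du)\,\mathbb E\big[e^{u\cdot Y-|u|^2/2}\,|\hat u-u|^2\big].
$$

This is the risk of a randomized guess based on a normal vector with mean $u$ and unit covariance, so it is at least $G^{\rm cl}(\pi)$. On the other hand $G^{\rm cl}(\pi^{(N)})\to G^{\rm cl}(\pi)$, because the risk functions of bounded guesses are uniformly Lipschitz in $u$. This is the required contradiction.

## Appendix F: Risks of the two schemes

We fix a small $\gamma>0$, let $p\to0$, and finally let $\gamma\to0$. Constants in the error terms that vanish with $p$ may depend on $\gamma$, and on $r$ when it is fixed. All the bounds below are bounded, piecewise continuous functions of $a$.

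### 1. The counting scheme

Let $\gamma$ be the fraction that is heterodyned. The resulting estimate has a normal error $W$, with variance at most $2/\gamma$ per component. Rounding can fail only if $|W|\ge\Lambda/4$, and in that case the final error is $O(|W|)$. This contributes less than any power of $p$ to the risk.

After correct rounding, the remaining oscillator is a displaced thermal state whose coherent amplitude $\alpha$ satisfies

$$
|\alpha|^2=\frac{1-\gamma}{4r}\big[(a\xi+w)^2+w'^2\big],\qquad|w'|\le p\Lambda .
$$

We guess $\hat u_1=z+a$ if the count $n$ exceeds $T$, and $\hat u_1=z$ otherwise. For $u_2$ we guess the rounded value. If $\epsilon_0$ and $\epsilon_1(a)$ bound the error probabilities for $\xi=0$ and $\xi=1$, then

$$
R_{12}\le(1+2p)^2a^2\,[\epsilon_0+p\,\epsilon_1(a)]+O(p^2\Lambda^2). \tag{F1}
$$

The generating function of the count is

$$
\mathbb E\,s^n=\frac{1-q}{1-qs}\exp\frac{(1-q)(s-1)|\alpha|^2}{1-qs},\qquad0\le s<1/q. \tag{F2}
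$$

For fixed $r$, take $T=(1+2\gamma)\Lambda/\ln(1/q)$. If $\xi=0$, then $|\alpha|\le1$. Markov's inequality with $s=q^{-(1+\gamma)/(1+2\gamma)}$ gives $\epsilon_0=O(p^{1+\gamma})$.

Define $a_*$ by $(1-\gamma)a_*^2=4r(1+\gamma)T$. If $\xi=1$ and $a\ge a_*$, the count has mean at least $|\alpha|^2\ge(1+\gamma)T$ and variance $O(|\alpha|^2)$. Chebyshev's inequality gives $\epsilon_1(a)=O(a^{-2})$. For $a<a_*$ we use $\epsilon_1\le1$. The mean of (F1) is therefore at most

$$
\frac p\Lambda\Big[\frac{a_*^2}2+O(\ln\Lambda)\Big]+o(p)=p\Big[\frac{(1+\gamma)(1+2\gamma)}{1-\gamma}\,\frac{2r}{\ln(1/q)}+o(1)\Big].
$$

Since $2r/\ln(1/q)=g(r)$, this proves (5.2).

Now let $q=p^2$ and $T=0$. Equation (F2) at $s=0$ gives $\epsilon_0=O(p^2\Lambda^2)$. Since $1-q\ge r$, it also gives $\epsilon_1(a)\le e^{-(1-\gamma)a^2/4}$. The mean of (F1) is at most

$$
(1+2p)^2\,\frac p\Lambda\int_0^\infty a\,e^{-(1-\gamma)a^2/4}\,da+O(p^2\Lambda^4)=\frac{(2+o(1))\,p}{(1-\gamma)\Lambda},
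$$

which proves (5.3).

### 2. The window scheme

Put $T=\sqrt{2(1+\gamma)\Lambda}$. Around each possible value of $z$ we place a plateau $|P-z|\le T$. For small $p$ these plateaus are far apart. Divide the rest of the line into intervals of length between one and two.

Each plateau carries one window, equal to one on it and centred at $z$. Each division point outside the plateaus is the centre of another window. On every interval the two adjacent windows cross over as the cosine and the sine of an angle that runs linearly from $0$ to $\pi/2$. Thus $\sum\varphi_\omega^2=1$, while $\sum\varphi_\omega'^2$ is at most $\pi^2/4$ and vanishes on the plateaus.

We guess the centre of the observed window for $u_2$, and the observed value of $Q$ for $u_1$. Since $Q=2ir\,\partial_P$, the IMS localization formula [23] gives

$$
\sum_\omega\varphi_\omega(P)\,(Q-u_1)^2\,\varphi_\omega(P)=(Q-u_1)^2+4r^2\sum_\omega\varphi_\omega'(P)^2. \tag{F3}
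$$

The law of $\omega$ is obtained by drawing $P=u_2+W$, with $W$ standard normal, and then choosing $\omega$ with probability $\varphi_\omega(P)^2$.

If the window of the true $z$ is chosen, then $|P-z|\le T+2$ and the error in $u_2$ is $a\xi+w$. Any other choice requires $|P-z|>T$, and so does a nonzero value of the last term in (F3). A narrow window has error at most $|W|+2$. A wrong plateau requires $|W|\ge\Lambda/2\ge T+2$, and has error at most $2|W|$. Hence

$$
R_{12}\le1+\mathbb E\big[(a\xi+w)^2;\,|P-z|\le T+2\big]+C\,\mathbb E\big[1+W^2;\,|P-z|>T\big]. \tag{F4}
$$

In the first expectation, the case $\xi=0$ contributes $O(p^2\Lambda^2)$. The case $\xi=1$ contributes at most $p(1+2p)^2a^2$. By Chebyshev's inequality it contributes only $O(p)$ when $a\ge(1+\gamma)(T+2)$. The mean of this expectation over a period is thus at most $[(1+\gamma)^3+o(1)]\,p$.

In the second expectation, if $\xi=0$ or $a\le1$ the event forces $|W|>T-2$, and the contribution is $O(p^{1+\gamma/2})$. The case $\xi=1$, $a>1$ contributes $O(p)$, and it occupies a fraction $\ln\Lambda/\Lambda$ of the period. The mean of this expectation is therefore $o(p)$, and (5.4) follows.
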